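# Feature-based Individual Fairness with Two Features: The Thresholds Are 1/2 and 1/3

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fair clustering model of Kar et al., each point $v$ demands $m_v$ similar points in its own cluster. Their algorithmic theorem states that about a $1/k$ fraction of each demand can be met at nearly optimal cost. Their hardness proofs need an unbounded number of similarity features, whereas their experiments use two. We determine how far the fraction can be raised with two features, for points whose demand is at least a fixed fraction of the largest neighborhood size. Unless P = NP, the threshold is exactly $1/2$ when the clustering distances satisfy the triangle inequality, and exactly $1/3$ when they are arbitrary. Below these thresholds we give deterministic algorithms of cost $(1+\delta)\mathrm{OPT}$. Above them, the cost cannot be approximated within $n^{1-\xi}$ and within any factor, respectively. The metric threshold remains $1/2$ for every fixed number of features beyond two.

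## 1 Introduction

Clustering often decides which people receive the same offer or service. Individual fairness [DHP+12] asks that such decisions treat similar people alike. Kar et al. [KKM+21] turned this principle into a constraint on $k$-clustering. Two points are *similar* if their feature vectors are close, and each point $v$ must share its cluster with at least $m_v$ similar points. The features that define similarity may be unrelated to the distances that define the cost.

They show that exact fairness admits no approximation for arbitrary distances, and no FPTAS for metric distances, unless P = NP. Their Theorem 4 states that, if $m_v=\Omega(k\log n/\varepsilon^2)$, then every point can be given $(1-\varepsilon)m_v/k$ similar points at cost $(1+\delta)\mathrm{OPT}$. The hardness results do not say whether $1/k$ can be improved, since they concern exact fairness. They also use one feature for each edge of a graph.

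**The Setting.** The experiments in [KKM+21] use two similarity attributes per dataset and make each demand proportional to the number of similar points. Motivated by this, we fix the number $q$ of features. We require a guarantee for every point whose demand is at least $\theta\Delta$, where $\Delta$ is the largest neighborhood size and $\theta>0$ is an arbitrarily small constant. Under proportional demands, this covers every point whose neighborhood is within a constant factor of the largest. The table shows what fraction of each demand can be met at cost $(1+\delta)\mathrm{OPT}$, assuming P ≠ NP (see Definition 3).

| Features | Metric distances | Arbitrary distances |
|---|---|---|
| $q=1$ | $1$ | $1$ |
| $q=2$ | $\mathbf{1/2}$ | $\mathbf{1/3}$ |
| fixed $q\ge3$ | $\mathbf{1/2}$ | between $1/(2q-1)$ and $1/3$ |

**Contributions.**

- **Metric Hardness:** With two features and two facilities, meeting any fraction above $1/2$ at cost $n^{1-\xi}\,\mathrm{OPT}$ is NP-hard (Theorem 1). The earlier metric lower bound excluded only an FPTAS with exact fairness.
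- **General Hardness:** With two features and constantly many facilities, meeting any fraction above $1/3$ is NP-hard for every cost factor (Theorem 2).
- **Matching Algorithms:** At cost $(1+\delta)\mathrm{OPT}$, we meet a fraction $1/(2q-1)-\varepsilon$ for arbitrary distances (Theorem 3) and $1/2-\varepsilon$ for metric distances (Theorem 4). Neither fraction depends on $k$.

**Related Work.** The closest work is [KKM+21], and we know of no later improvement of its bounds. The proof of its Theorem 4 applies a Chernoff bound to indicators that all depend on the facility drawn for $v$. We therefore use that statement only as a benchmark, and none of our proofs relies on it. The constraint itself comes from the satisfactory partition problem [BTV06].

Other notions of individual fairness require a nearby center [JKL20, MV20, DKM26], stability against changing clusters [KAM20, ACL+23], or comparable outcomes for similar points [ABDL20, CDE+22]. These notions do not count the similar points inside a cluster.

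Our algorithms use grid shifting [HM85, HMR+98], Haussler's packing lemma [Hau95], and flow rounding as in group-fair clustering [BGK+18]. The role of $1/2$ in limiting cascades appears in Morris's theory of contagion [Mor00]. The exponentially weighted count in Claim 3 is adapted from work on majority dynamics by Moran [Mor95] and by Ginosar and Holzman [GH00]; see also [TT13].

## 2 Preliminaries

Let $V$ be a set of $n$ points and $F$ a set of $k$ facilities. For a fixed integer $p\ge1$, an assignment $\phi:V\to F$ has cost
$$\mathrm{Cost}(\phi)=\sum_{v\in V}d(v,\phi(v))^p .$$
We write $\mathrm{Cost}_Z(\phi)$ for the part of this sum over $Z\subseteq V$. An instance is *metric* if $d$ is symmetric and satisfies the triangle inequality on $V\cup F$. Otherwise the values $d(v,f)$ are arbitrary nonnegative numbers.

### 2.1 Similarity

Each point has a feature vector $X_v\in\mathbb R^q$. In [KKM+21], distinct points are $\gamma$-similar if $e^{-\|X_u-X_v\|}>\gamma$. We use the Euclidean norm and rescale so that this means $\|X_u-X_v\|<1$. The phrase "within distance $r$" always refers to features.

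Let $\Gamma(v)$ be the set of points similar to $v$. Put $\Gamma[v]=\Gamma(v)\cup\{v\}$ and $\Delta=\max_v|\Gamma[v]|$. The *similarity graph* joins all similar pairs.

Divide $\mathbb R^q$ into half-open cubes of side $1/q$, called *cells*. The points of a cell are pairwise similar, so a cell holds at most $\Delta$ points. Hence a ball of radius $r$ holds $O((r+1)^q)\Delta$ points.

### 2.2 Individual Fairness

Each point has an integer demand $m_v\le|\Gamma(v)|$.

**Definition 1 ($\alpha$-fairness).** A point $v$ is *$\alpha$-fair* under $\phi$ if at least $\alpha m_v$ points $u\in\Gamma(v)$ have $\phi(u)=\phi(v)$. An assignment is $\alpha$-fair if all points are. OPT is the least cost of a $1$-fair assignment.

OPT is finite, because sending all points to one facility is $1$-fair.

**Definition 2 (Approximate solution).** Fix $\theta>0$. A point is *demanding* if $m_v\ge\theta\Delta$. An instance is *$\theta$-dense* if all its points are demanding. An *$(\alpha,\beta)$-solution* is an assignment of cost at most $\beta\cdot\mathrm{OPT}$ under which every demanding point is $\alpha$-fair.

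**Definition 3 (Threshold).** A ratio $\alpha\le1$ is *attainable* for a class of instances if the following holds for all fixed $k$ and $\theta,\delta>0$. Some polynomial-time algorithm finds an $(\alpha,1+\delta)$-solution on every instance of the class with $k$ facilities and with $\Delta$ above some constant. The *threshold* of the class is the supremum of its attainable ratios.

This is the Individually Fair Assignment problem of [KKM+21]. In Individually Fair Clustering, the $k$ facilities must also be chosen from a larger set. Our lower bounds apply to that problem directly. For fixed $k$ our algorithms apply too, by trying every choice of facilities.

## 3 Results

We first prove the two lower bounds and then give algorithms that match them.

### 3.1 Hardness Results

Both reductions use integer features in the plane and make two points similar exactly when they are within distance $s$, for an integer $s$. This corresponds to the similarity radius $s+1/(4s)$. We call facilities *colors*. A *cloud* is a set of points with the same features, demand and clustering distances.

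The hard instances are $\theta$-dense, so no point is exempt from the guarantee. Their demands are $n^{\Omega(1)}$, so they also meet the hypothesis on demands in [KKM+21, Theorem 4].

**Theorem 1.** *For all $\alpha\in(1/2,1]$ and $\xi\in(0,1)$ there is $\theta>0$ such that finding an $(\alpha,n^{1-\xi})$-solution is NP-hard on $\theta$-dense metric instances with two features and two facilities.*

The proof is in Appendix A.

Without the triangle inequality the barrier is lower. Consider a color that comes to an end along a line of clouds. Its last point sees it on one side only, so the color must fill a $2\alpha$ fraction of that side. Our reduction forces other colors to fill about an $\alpha$ fraction of the same clouds. When $3\alpha>1$, the color therefore cannot end.

**Theorem 2.** *For every $\alpha\in(1/3,1]$ there are $k$ and $\theta>0$ such that the following is NP-hard. Given a $\theta$-dense instance with two features, $k$ facilities and distances in $\{0,1\}$, distinguish the case $\mathrm{OPT}=0$ from the case that no $\alpha$-fair assignment has cost $0$. Hence finding an $(\alpha,\beta)$-solution is NP-hard for every factor $\beta$.*

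*Proof.* We reduce from Label Cover. The input is a simple bipartite graph with sides $U,U'$ and a map $\pi_{ab}:[D]\to[D]$ for each edge $(a,b)\in U\times U'$. A labeling $\sigma$ satisfies this edge if $\pi_{ab}(\sigma(a))=\sigma(b)$. For some constant $D$, it is NP-hard to distinguish satisfiable inputs from inputs in which every labeling satisfies less than a quarter of the edges [AS98, ALM+98, Raz98].

**Construction.** Write $\alpha=1/3+\varepsilon$ and let $s=\lceil1/\varepsilon\rceil$. Number the vertices of each side by distinct integers in $[N]$, and let $T=10s(N+1)$. The cloud sizes are governed by an integer $\mu$, chosen below, and by
$$M=2s\mu,\qquad K=2s^2M .$$
Every point has a *list* of colors. Its distance is $0$ to these colors and $1$ to all others.

The side $U$ uses colors $c_\ell$, $e_{\ell,i}$ and $\bot$, where $\ell\in[D]$ and the index $i$ of a color is read modulo $2s+1$. A *track* consists of one hub and, for each $\ell\in[D]$ and $1\le i\le T$, the other clouds in the table.

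| Cloud | Position | Size | List | Demand |
|---|---|---|---|---|
| hub | $(0,0)$ | $K+1$ | $c_1,\dots,c_D$ | $K$ |
| link $i$ | $(i,0)$ | $M$ | $c_\ell,\ e_{\ell,i}$ | $2sM$ if $i\le T-s$, else $M$ |
| reservoir $i$ | $(i,-s)$ | $2sM$ | $e_{\ell,i}$ | $M$ |
| relay $i$ | $(i,s)$ | $\mu$ | $e_{\ell,i},\ \bot$ | $M$ |
| spare $i$ | $(i,s)$ | $M+1$ | $\bot$ | $M$ |
| guard $(j,i)$, for each $j\ge0$ with $i-s\le j<i$ | $(j,s)$ | $1$ | $c_\ell,\ e_{\ell,i}$ | $\mu$ |

Note that $(j,0)$ is the only position on the axis within distance $s$ of $(j,\pm s)$.

Each $a\in U$ gets a track translated by $(0,10sa)$. Each $b\in U'$ gets a track with the two coordinates exchanged, translated by $(10sb,0)$. The tracks of $U'$ use a disjoint, primed copy of the colors.

For each edge $(a,b)$ and each $S\subseteq[D]$, place one *checker* point at the crossing $(10sb,10sa)$. It has demand $M$ and list
$$\{c_\ell:\pi_{ab}(\ell)\in S\}\ \cup\ \{c'_\ell:\ell\notin S\}.$$

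Call guards and checkers *singles*. Every point is similar to at most $g$ singles, where $g$ depends only on $s$ and $D$. Take $\mu=3g+N$. All demands are at least $\mu$ and $\Delta=O(\mu)$, so the instance is $\theta$-dense for a constant $\theta$. The number of colors is constant.

**Completeness.** Let $\sigma$ satisfy all edges, and color the track of a vertex $a$ as follows (with primed colors on $U'$).

- The hub takes $c_{\sigma(a)}$.
- For $\ell=\sigma(a)$, links and guards take $c_\ell$, and relays take $\bot$.
- For $\ell\ne\sigma(a)$, link $i$, relay $i$ and the guards $(j,i)$ take $e_{\ell,i}$.
- Reservoirs and spares take their only color.

Hubs, reservoirs and spares meet their demands internally. Consider $\ell=\sigma(a)$. A link $i\le T-s$ sees the hub or $2s$ other links, and a later link sees its predecessor. A relay is served by its spare. Guard $(j,i)$ is served by link $j$, or by the hub if $j=0$. For $\ell\neq\sigma(a)$, reservoir $i$ serves link $i$, which serves relay $i$, which serves the guards $(j,i)$.

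A checker takes $c_{\sigma(a)}$ if $\sigma(b)\in S$ and $c'_{\sigma(b)}$ otherwise. This color is on its list, and a link at the crossing serves it. Thus $\mathrm{OPT}=0$.

**Soundness.** Consider an $\alpha$-fair assignment of cost $0$. Different tracks of the same side contain no similar pair, and tracks of different sides share no color. So a point of a track is served only by its own track and by checkers.

*A hub contains at most two colors.* A hub point of color $c_\ell$ sees at most $sM+g$ points of that color outside the hub. Since $\varepsilon K\ge2sM$, the hub has at least $\alpha K-sM-g>(K+1)/3$ points of color $c_\ell$.

*If $c_\ell$ is absent from the hub, it is absent from links $1,\dots,T-s$.* We use induction, and all clouds named here belong to the label $\ell$. Suppose $c_\ell$ is absent from the hub and from links $1,\dots,j$, where $0\le j<T-s$. Let $j<i\le j+s$.

Guard $(j,i)$ sees at most $g<\alpha\mu$ points of color $c_\ell$, so it has color $e_{\ell,i}$. It must then see a point of color $e_{\ell,i}$ that is not a single. The reservoirs are too far away, and link $j$ does not have this color on its list. Among the relays it sees, only relay $i$ does. So some point of relay $i$ has color $e_{\ell,i}$.

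That point is served only by link $i$, relay $i$ and singles. Since $\varepsilon M\ge2\mu$, link $i$ has at least $\alpha M-\mu-g\ge M/3$ points of color $e_{\ell,i}$.

Thus each of the links $j+1,\dots,j+s$ has at most $2M/3$ points of color $c_\ell$. A point of color $c_\ell$ in link $j+1$ would be served by at most
$$\tfrac23sM+M+g\ <\ \tfrac23sM+2\varepsilon sM\ =\ \alpha\cdot2sM$$
points. So there is no such point, which completes the induction.

*Decoding.* Let $S_a$ and $S_b$ be the sets of labels whose colors appear in the hubs of $a\in U$ and $b\in U'$. Each has one or two elements. For an edge $(a,b)$, consider the checker with $S=S_b$. Since $\alpha M>g$, its color appears in a link that it sees. This link has index at most $T-s$, so the color also appears in the corresponding hub.

The color therefore cannot be $c'_\ell$ with $\ell\notin S_b$. Hence it is $c_\ell$ with $\ell\in S_a$ and $\pi_{ab}(\ell)\in S_b$. Choosing each vertex's label at random from its set now satisfies every edge with probability at least $1/4$. ∎

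### 3.2 Algorithmic Results

Fix $q$, $\theta$, $\varepsilon\le1/4$ and $\delta\le1$. The instances need not be $\theta$-dense. Both algorithms compute $q$ cheap assignments, each nearly fair away from a family of walls in feature space, and then join them. We state three tools here and prove them after the theorems.

**Claim 1 (Types).** *Fix $\eta>0$. In polynomial time one can partition $V$ into* types*, each inside one cell, and find sets $N(v)\subseteq V$ such that:*

1. *$N(v)$ is a union of types and lies within distance $2$ of $v$;*
2. *$|N(v)\,\triangle\,\Gamma[v]|\le\eta\Delta$;*
3. *each cell and each $N(v)$ contains at most $\kappa=\kappa(q,\eta)$ types.*

We always take $\eta=\varepsilon\theta/3$.

**Claim 2 (Walls).** *Fix integers $\rho,A\ge1$. In time polynomial in $n$ and $k$ one can find assignments $\psi_1,\dots,\psi_q$ and functions $h_1,\dots,h_q:V\to[0,\rho]$ with the following properties, where $Z=\{v:\min_ih_i(v)<\rho\}$.*

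1. *Similar points $u,v$ satisfy $|h_i(u)-h_i(v)|<1$, and every $v$ has $h_i(v)=\rho$ for some $i$.*
2. *Every demanding $v$ with $h_i(v)\ge1$ is $(1-\varepsilon)$-fair under $\psi_i$.*
3. *$\mathrm{Cost}_{V\setminus Z}(\psi_i)+A\cdot\mathrm{Cost}_Z(\psi_i)\le(1+\delta)\mathrm{OPT}$ for every $i$.*

Let $G$ be a spanning subgraph of the similarity graph. Call $v$ *rich* in $G$ if $\deg_G(v)\ge\theta\Delta/2$. For $W\subseteq V$, repeatedly delete from $W$ a rich point $v$ that has fewer than $(1/2-\varepsilon)\deg_G(v)$ of its $G$-neighbors in the current set. Let $\mathrm{peel}_G(W)$ be the set that remains.

**Claim 3 (Peeling is local).** *There is an integer $L=L(q,\theta,\varepsilon)$ such that every deleted point is within distance $L$ of a point of $V\setminus W$.*

**Arbitrary distances.** Let $a=1/(2q-1)$. A point at the edge of a peeled set keeps only about half of its neighbors. Algorithm 1 compensates by giving the corresponding assignment weight $2a$ there.

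> **Algorithm 1.**
> 1. Apply Claim 2 with $\rho=L+3$ and $A=q$.
> 2. Let $G_i$ join the similar pairs that $\psi_i$ assigns together. Let $K_i=\mathrm{peel}_{G_i}(\{v:h_i(v)\ge1\})$.
> 3. For $v\notin Z$, set $\lambda_i(v)=1/q$ for all $i$.
> 4. For $v\in Z$, choose $i^*$ with $h_{i^*}(v)=\rho$. For $i\ne i^*$, set $\lambda_i(v)=2a$ if $v\in K_i$ and $\lambda_i(v)=0$ otherwise. Set $\lambda_{i^*}(v)=1-\sum_{i\ne i^*}\lambda_i(v)$.
> 5. Let $x_{v,f}=\sum_{i:\psi_i(v)=f}\lambda_i(v)$. Return a cheapest assignment supported on $x$ that sends at least $\lfloor\sum_{v\in\tau}x_{v,f}\rfloor$ points of each type $\tau$ to each facility $f$.

**Theorem 3.** *For fixed $q,\theta,\varepsilon,\delta$ there is a constant $\Delta_0$ such that Algorithm 1 returns a $\big(\frac1{2q-1}-4\varepsilon,\ 1+\delta\big)$-solution whenever $\Delta\ge\Delta_0$. It is deterministic and runs in time polynomial in $n$ and $k$.*

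*Proof.* By Claim 3, every point with $h_i\geq L+1$ lies in $K_i$. Here we use that $h_i$ is $1$-Lipschitz in the features, as its definition in the proof of Claim 2 shows. Also $1-2a(q-1)=a\le1/q$. Therefore:

- $\lambda_i=0$ outside $K_i$;
- $\lambda_i\ge a$ on $K_i$;
- $\lambda_i\ge2a$ at the points of $K_i$ with $h_i<\rho$.

The fractional assignment $x$ has cost at most
$$\sum_i\Big(\tfrac1q\mathrm{Cost}_{V\setminus Z}(\psi_i)+\mathrm{Cost}_Z(\psi_i)\Big)\le(1+\delta)\mathrm{OPT}.$$
Step 5 is a minimum-cost flow problem with integer bounds, and $x$ is feasible for it. So it has an integral solution $\phi$ of no greater cost, computable in polynomial time.

Let $v$ be demanding and let $f=\phi(v)$. Then $f=\psi_i(v)$ for some $i$ with $v\in K_i$. Since $h_i(v)\ge1$, we have $\deg_{G_i}(v)\ge(1-\varepsilon)m_v$, and $v$ is rich in $G_i$. Each $G_i$-neighbor $u$ of $v$ has $x_{u,f}\ge\lambda_i(u)$.

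- If $h_i(v)\le L+2$, at least a $1/2-\varepsilon$ fraction of these neighbors lie in $K_i$. They have $h_i<\rho$, so each contributes at least $2a$.
- If $h_i(v)>L+2$, all these neighbors lie in $K_i$, so each contributes at least $a$.

In both cases $\sum_{u\in\Gamma(v)}x_{u,f}\ge a(1-3\varepsilon)m_v$.

We pass from $\Gamma[v]$ to $N(v)$, round within each type, pass back, and discard $v$ itself. These steps lose at most $2\eta\Delta+\kappa+1$ in total. For $\Delta\ge\Delta_0=(\kappa+1)/\eta$, the loss is at most $3\eta\Delta\le\varepsilon m_v$. So $v$ is $(a-4\varepsilon)$-fair. ∎

**Metric distances.** If two assignments send a point to distant facilities, the triangle inequality makes one of them pay for that distance. We can therefore afford to merge clusters near the walls.

For $C\subseteq V$, let $B_r(C)$ be the set of points within distance $r$ of $C$. Define
$$K=\mathrm{peel}_G(B_{L+2}(C)),\qquad \mathrm{cut}_G(C)=V\setminus\mathrm{peel}_G(V\setminus K).$$
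The set $S=\mathrm{cut}_G(C)$ has two properties.

- **(C1)** $B_2(C)\subseteq S\subseteq B_{2L+2}(C)$.
- **(C2)** Every rich point has at least a $1/2-\varepsilon$ fraction of its $G$-neighbors on its own side of the partition $(S,V\setminus S)$.

Property (C1) follows by applying Claim 3 to both peelings. Property (C2) holds on $K$ and on $V\setminus S$ by the stopping rule. A point of $S\setminus K$ was deleted in the second peeling, so more than half of its $G$-neighbors lie in $S$.

Let $0=t_0<t_1<\dots<t_J$ be the distinct values of $d$ on $F\times F$, so $J<k^2$. Call two facilities *$j$-equivalent* if a path of facilities with steps of length at most $t_j$ joins them. Choose a leader in each class, and let $\mathrm{lead}_j(f)$ be the leader of the class of $f$. Then $d(f,\mathrm{lead}_j(f))\le kt_j$.

> **Algorithm 2.**
> 1. Apply Claim 2 with $\rho=2$ and a large constant $A$. Let $i(v)$ be the least $i$ with $h_i(v)\ge1$, and let $\psi(v)=\psi_{i(v)}(v)$.
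> 2. For demanding $v$, let $\ell(v)$ be the least $j$ such that at least $(1-2\varepsilon)m_v$ points $u\in\Gamma(v)$ have $d(\psi(u),\psi(v))\le t_j$. For other points let $\ell(v)=0$.
> 3. Let $G_j$ join the similar pairs whose facilities under $\psi$ are $j$-equivalent.
> 4. Set $S_{J+1}=\emptyset$. For $j=J,\dots,1$, let $C_j=S_{j+1}\cup\{v:\ell(v)=j\}$ and $S_j=\mathrm{cut}_{G_{j-1}}(C_j)$. Set $S_0=V$.
> 5. For $v\in S_j\setminus S_{j+1}$, return $\phi(v)=\mathrm{lead}_j(\psi(v))$.

**Theorem 4.** *Fix $q,k,p,\theta,\varepsilon,\delta$. For a sufficiently large constant $A$, Algorithm 2 returns a $(1/2-2\varepsilon,\ 1+2\delta)$-solution on every metric instance. It is deterministic and runs in polynomial time.*

*Proof.* **Fairness.** The sets $S_j$ are nested by (C1). Let $v\in S_j\setminus S_{j+1}$ be demanding. Then $\ell(v)\le j$. For every $j'\ge\ell(v)$, the degree of $v$ in $G_{j'}$ is at least $(1-2\varepsilon)m_v$, so $v$ is rich in $G_{j'}$. Every $G_j$-neighbor of $v$ in $S_j\setminus S_{j+1}$ receives the same facility as $v$.

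If $\Gamma(v)\subseteq S_j$, apply (C2) to $S_{j+1}$; the conclusion is trivial when $j=J$. At least a $1/2-\varepsilon$ fraction of the $G_j$-neighbors of $v$ lie in $S_j\setminus S_{j+1}$.

Otherwise $j\ge1$ and $v$ has a similar point outside $S_j\supseteq B_2(C_j)$. Then $\Gamma[v]$ is disjoint from $C_j$. So $\ell(v)\le j-1$, and no point similar to $v$ lies in $S_{j+1}$. By (C2) for $S_j$, at least a $1/2-\varepsilon$ fraction of the $G_{j-1}$-neighbors of $v$ lie in $S_j\setminus S_{j+1}$. These are also $G_j$-neighbors.

In both cases $v$ is served by at least $(1/2-\varepsilon)(1-2\varepsilon)m_v\ge(1/2-2\varepsilon)m_v$ points.

**Cost.** The constants hidden below do not depend on $A$. For a nonempty cell $Q$, let $r(Q)=\max_{v\in Q}t_{\ell(v)}$.

By (C1), a point of $S_j$ with $j\ge1$ is within distance $J(2L+2)$ of a point $u$ with $\ell(u)\ge j$. Points outside $S_1$ have $d(\psi(v),\phi(v))=0$. So for every $v$ there is a cell $Q$ within constant distance such that $d(\psi(v),\phi(v))\le k\,r(Q)$. Each cell is used by $O(\Delta)$ points, which gives
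$$\sum_vd(\psi(v),\phi(v))^p=O\Big(\Delta\sum_Qr(Q)^p\Big).\tag{1}$$

Put $e(u)=2\max_id(u,\psi_i(u))$ for $u\in Z$, and $e(u)=0$ otherwise. For demanding $v$, at least $(1-\varepsilon)m_v$ points $u\in\Gamma(v)$ have $\psi_{i(v)}(u)=\psi(v)$. Each of them satisfies
$$d(\psi(u),\psi(v))\le e(u).$$
For $u\in Z$ this is the triangle inequality. For $u\notin Z$ we have $h_1(u)=2$, so $i(u)=i(v)=1$ and $\psi(u)=\psi(v)$.

If $\ell(v)>0$, fewer than $(1-2\varepsilon)m_v$ of these points have $d(\psi(u),\psi(v))<t_{\ell(v)}$. Hence at least $\varepsilon\theta\Delta$ points $u\in\Gamma(v)$ have $e(u)\ge t_{\ell(v)}$. Apply this to a maximizing point in each cell with $r(Q)>0$. Each $u$ is counted for $O(1)$ cells, so
$$\Delta\sum_Qr(Q)^p=O\Big(\sum_ue(u)^p\Big)=O\Big(\sum_i\mathrm{Cost}_Z(\psi_i)\Big)=O(\mathrm{OPT}/A).\tag{2}$$

Since $\psi=\psi_1$ outside $Z$, we also have $\mathrm{Cost}(\psi)\le(1+\delta+2q/A)\mathrm{OPT}$. By (1), (2) and Minkowski's inequality,
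$$\mathrm{Cost}(\phi)^{1/p}\le\Big((1+\delta+2q/A)^{1/p}+O(A^{-1/p})\Big)\mathrm{OPT}^{1/p}.$$
For large $A$ this gives $\mathrm{Cost}(\phi)\le(1+2\delta)\mathrm{OPT}$. ∎

Since $\varepsilon$ and $\delta$ can be arbitrarily small, Theorems 1–4 give the table in Section 1. The lower bounds extend to $q\ge3$ by adding constant features. It remains to prove the claims.

*Proof of Claim 1.* Haussler's packing lemma [Hau95] concerns a family of subsets of an $m$-element set with VC dimension at most $h$. If its members pairwise differ in at least $\zeta m$ elements, it has at most $e(h+1)(2e/\zeta)^h$ members. Balls in $\mathbb R^q$ have VC dimension $q+1$.

In each cell, greedily choose a maximal set of representatives $r$ whose sets $\Gamma[r]$ pairwise differ in more than $\eta\Delta$ points. These sets are cut out by balls from the $O(\Delta)$ points within distance $1$ of the cell. So each cell has $O(1)$ representatives.

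By maximality, the cell of $v$ has a representative $r$ with $|\Gamma[r]\triangle\Gamma[v]|\le\eta\Delta$. Let $N(v)=\Gamma[r]$. Each cell meets $O(1)$ of the sets $\Gamma[r]$. Split its points into types according to membership in these sets. All three properties follow. ∎

*Proof of Claim 2.* Let $\phi^*$ be an optimal $1$-fair assignment. Take an integer $w\ge2\rho qA/\delta$ and a shift $\sigma\in\{0,\dots,w-1\}$. The *walls of family $i$* are the hyperplanes
$$\{y\in\mathbb R^q:\ y_j=\sigma+(i+qz)w\},\qquad 2\le j\le q,\quad z\in\mathbb Z .$$
Let $h_i(v)$ be the distance from $X_v$ to these walls, capped at $\rho$. For $q=1$ there are no walls and $h_1=\rho$. Each $h_i$ is $1$-Lipschitz in the features.

As $w\ge2\rho$, each of the last $q-1$ coordinates of $X_v$ is closer than $\rho$ to the walls of at most one family. There are $q$ families, so property 1 holds.

Define the *weighted cost* by multiplying the cost of each point of $Z$ by $A$. A given point lies in $Z$ for at most $2\rho q$ of the $w$ shifts. So for some shift, the weighted cost of $\phi^*$ is at most $(1+\delta)\mathrm{OPT}$.

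The walls of family $i$ cut space into half-open tubes parallel to the first axis. Let $B$ be the set of points in one tube. Call $v$ *interior* if it is demanding and $\Gamma[v]\subseteq B$. This includes every demanding $v\in B$ with $h_i(v)\ge1$. We will find an assignment of $B$ that makes all interior points $(1-\varepsilon)$-fair and has weighted cost at most that of $\phi^*$ on $B$. The union of these assignments over all tubes is $\psi_i$. Choosing the shift that minimizes the largest weighted cost of the $\psi_i$ then proves the claim.

A *quota vector* gives a number $b(\tau,f)$ to each type $\tau$ and facility $f$. These numbers are nonnegative integer multiples of $\eta\Delta/\kappa$. They satisfy $\sum_fb(\tau,f)\le|\tau\cap B|$, so each type has at most $(k+1)^{\kappa/\eta}$ choices. An assignment of $B$ *obeys* $b$ if:

- it sends at least $b(\tau,f)$ points of $\tau\cap B$ to $f$, for all $\tau$ and $f$; and
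- it sends each interior $v$ to a facility $f$ with $\sum_{\tau\subseteq N(v)}b(\tau,f)\ge m_v+1-2\eta\Delta$.

The restriction of $\phi^*$ obeys the vector obtained by rounding down its own counts. Indeed, passing from $\Gamma[v]$ to $N(v)$ loses at most $\eta\Delta$, and so does the rounding. Conversely, if an assignment obeys some $b$, then each interior $v$ is served by at least $m_v-3\eta\Delta\ge(1-\varepsilon)m_v$ points.

It therefore suffices to find a cheapest assignment that obeys some quota vector. Group the cells meeting the tube into slices by their first coordinate. A slice has $O(1)$ types and hence $(k+1)^{O(1)}$ choices of quotas. The conditions on its points involve only the slices at most $2q$ steps away. Once those quotas are fixed, the cheapest assignment of the slice is a minimum-cost flow problem. A dynamic program over the nonempty slices, remembering the quotas of $4q+1$ consecutive ones, finds the optimum in polynomial time. ∎

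*Proof of Claim 3.* Let $P$ be the set of deleted points. Draw an arc from each $v\in P$ to every $G$-neighbor that was outside the current set when $v$ was deleted. Then $v$ has more than $(1/2+\varepsilon)\deg_G(v)$ outgoing arcs and fewer than $(1/2-\varepsilon)\deg_G(v)$ incoming arcs. Every arc ends in $P$ or in $V\setminus W$.

Fix $v_0\in P$, and put
$$\omega(u)=(1+\varepsilon)^{-\|X_u-X_{v_0}\|},\qquad\Phi=\sum_{v\in P}\omega(v)\deg_G(v).$$
An arc from $v$ to $u$ satisfies $\omega(v)\le(1+\varepsilon)\omega(u)$. Summing over all arcs gives
$$(\tfrac12+\varepsilon)\Phi\le(1+\varepsilon)(\tfrac12-\varepsilon)\Phi+2\Delta\sum_{u\notin W}\omega(u).$$
Suppose no point outside $W$ is within distance $L\ge1$ of $v_0$. Since $(1+\varepsilon)(1/2-\varepsilon)\le1/2$, we obtain
$$\varepsilon\Phi\le\Delta^2\sum_{r\ge L}O\big((r+2)^q\big)(1+\varepsilon)^{-r}.$$
On the other hand, $v_0$ has at least $\theta\Delta/4$ out-neighbors, all in $P$. Each is rich and has weight at least $1/2$. So $\Phi\ge\theta^2\Delta^2/16$. The series converges, so the two bounds contradict each other once $L$ exceeds a constant depending on $q,\theta,\varepsilon$. ∎

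## 4 Conclusion

With two similarity features, the threshold for feature-based individual fairness at nearly optimal cost is $1/2$ for metric distances and $1/3$ for arbitrary distances. The algorithms locate these thresholds but have large constants, and they promise nothing to points with demand below $\theta\Delta$. Two questions remain open. The first is whether $1/(2q-1)$ is optimal for arbitrary distances when $q\ge3$. The second is whether $1/2$ can be approached in metric instances when $k$ is part of the input.

## References

- [ABDL20] N. Anderson, S. K. Bera, S. Das, Y. Liu. Distributional individual fairness in clustering. arXiv:2006.12589.
- [ACL+23] A. Aamand et al. Constant approximation for individual preference stable clustering. arXiv:2309.16840.
- [ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.
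- [AS98] S. Arora, S. Safra. Probabilistic checking of proofs. *J. ACM* 45, 1998.
- [BGK+18] I. Bercea et al. On the cost of essentially fair clusterings. arXiv:1811.10319.
- [BTV06] C. Bazgan, Z. Tuza, D. Vanderpooten. The satisfactory partition problem. *Discrete Appl. Math.* 154, 2006.
- [CDE+22] D. Chakrabarti et al. A new notion of individually fair clustering: α-equitable k-center. arXiv:2106.05423.
- [DHP+12] C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. ITCS 2012.
- [DKM26] R. Dabas, S. Khuller, M. Maiti. Individually fair facility location. arXiv:2611.16138.
- [GH00] Y. Ginosar, R. Holzman. The majority action on infinite graphs: strings and puppets. *Discrete Math.* 215, 2000.
- [GJ79] M. Garey, D. Johnson. *Computers and Intractability.* Freeman, 1979.
- [Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69, 1995.
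- [HM85] D. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* 32, 1985.
- [HMR+98] H. Hunt et al. NC-approximation schemes for NP- and PSPACE-hard problems for geometric graphs. *J. Algorithms* 26, 1998.
- [JKL20] C. Jung, S. Kannan, N. Lutz. Service in your neighborhood: fairness in center location. FORC 2020.
- [KAM20] M. Kleindessner, P. Awasthi, J. Morgenstern. A notion of individual fairness for clustering. arXiv:2006.04960.
- [KKM+21] D. Kar, M. Kosan, D. Mandal, S. Medya, A. Silva, P. Dey, S. Sanyal. Feature-based individual fairness in k-clustering. arXiv:2109.04554.
- [Mor95] G. Moran. On the period-two-property of the majority operator in infinite graphs. *Trans. AMS* 347, 1995.
- [Mor00] S. Morris. Contagion. *Rev. Econ. Stud.* 67, 2000.
- [MV20] S. Mahabadi, A. Vakilian. Individual fairness for k-clustering. arXiv:2002.06742.
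- [Raz98] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27, 1998.
- [TT13] O. Tamuz, R. Tessler. Majority dynamics and the retention of information. arXiv:1307.4035.

## A Proof of Theorem 1

We reduce from Monotone 3-SAT, which is NP-complete [GJ79]. Each clause has at most three distinct variables, and its literals are all positive or all negative. Let there be $N$ variables and $N'$ clauses. Choose an integer $s$ with
$$(2\alpha-1)s>2,$$
and put $\Lambda=2s+2$ and $M=N+N'$. The two facilities are *red* (true) and *blue* (false), at clustering distance $1$ from each other.

**Rods.** A *rod of weight $\mu$* is a horizontal or vertical run of consecutive lattice positions, each holding a cloud of $\mu$ points. Each end is declared *open* or *closed*. We prolong the rod by $s$ empty positions beyond each open end. The *window* of a position $z$ consists of the positions of the prolonged rod within distance $s$ of $z$, including $z$. If the window has $w$ positions, the points of the rod at $z$ have demand $(w-1)\mu$.

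**Construction.** For $0\le i\le N+1$, place a horizontal rod $H_i$ of weight $\Lambda^4M$ at height $10si$. It has closed ends and runs from abscissa $0$ to $10s(N'+1)$. The rods $H_1,\dots,H_N$ represent the variables.

Clause $j$ occupies the vertical segment at abscissa $10sj$ between $H_0$ and $H_{N+1}$. Traverse this segment from $H_0$ if the clause is positive, and from $H_{N+1}$ if it is negative. Cut it where it meets the rods of its $t\le3$ variables. This gives rods $R_0,\dots,R_t$ in order of traversal. Consecutive rods share an end position, and each has its own cloud there. The rod $R_a$ has weight $\Lambda^{3-a}M$. Its first end is open. Its last end is closed if $a<t$ and open if $a=t$.

Let $n_0$ be the number of points outside $H_0\cup H_{N+1}$. Lengthen these two rods to the right until each has $B\ge(3n_0)^{1/\xi}$ points, with $B$ polynomially bounded. In the clustering metric, the points of $H_{N+1}$ lie at the red facility. All other points lie at the blue facility.

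Every demand is at least $M$, and $\Delta\le\Lambda^5M$. So the instance is $\Lambda^{-5}$-dense.

Distinct rods of equal weight contain no similar pair. A point of a rod of weight $\mu$ sees at most $2s+2$ clouds of lighter rods, each of size at most $\mu/\Lambda$. So it sees **at most $\mu$ points of lighter rods**.

**Completeness.** Given a satisfying assignment, color $H_0$ blue, $H_{N+1}$ red, and each variable rod by its truth value. For each clause, choose a variable that satisfies it. Color the rods of the clause before that variable like the horizontal rod where the traversal starts. Give the remaining rods of the clause the other color.

Each open end now shares its position with a heavier cloud of the same color. This cloud belongs to $H_0$, to $H_{N+1}$, to the chosen variable, or to the preceding rod. A point's own rod meets its demand except for a deficit of at most $s\mu$ caused by empty positions. If there is a deficit, the point sees the heavier cloud at the open end, which has at least $\Lambda\mu$ points. Thus the assignment is $1$-fair and $\mathrm{OPT}\le n_0$.

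**Soundness.** Consider any $\alpha$-fair assignment. Call a position of a rod *exposed* to a color if a heavier rod has a point of that color within distance $s$. We use two facts about a rod of weight $\mu$.

**(i)** *Suppose $z$ is not exposed to color $c$. Suppose also that on one side of $z$ the next $s$ positions of the prolonged rod exist, and the rod has no point of color $c$ there. Then it has none at $z$.*

Let the window have $b\le s$ positions on the other side. A point of color $c$ at $z$ would have demand $(s+b)\mu$ and be served by at most $(b+2)\mu$ points. This is too few, because $\alpha(s+b)-b\ge(2\alpha-1)s>2$. We say that the absence of $c$ *spreads* along positions not exposed to $c$.

**(ii)** *If two adjacent positions have windows of size $2s+1$ and are exposed to neither color, then all points of their two clouds have the same color.*

Otherwise a red point and a blue point there together need $4\alpha s\mu$ distinct serving points. Only $(2s+2)\mu+2\mu<4\alpha s\mu$ points are available.

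Horizontal rods are never exposed. By (ii) and then (i), each is monochromatic. Suppose the cost is less than $B$. Then $H_0$ is blue and $H_{N+1}$ is red. We show that the colors of $H_1,\dots,H_N$ satisfy the formula.

A *stretch* is the part of a vertical rod with heights in $[10si+2s,\,10si+8s]$, for some $i$. By (ii), every stretch is monochromatic.

Two consecutive stretches of one rod have the same color. Indeed, the positions between them are exposed only to the color of the horizontal rod that crosses there. If the stretches differed, one would have that color. The absence of the opposite color would then spread from it into the other stretch, a contradiction.

Suppose all variables of some positive clause are blue. We show by induction on $a$ that the stretches of $R_a$ are blue and that, if $a<t$, all its positions after the last stretch are blue too.

The positions of $R_a$ before its first stretch are exposed only to blue. The heavier points near them belong to $H_0$, to a variable of the clause, or to the end of $R_{a-1}$. So the absence of red spreads from the empty positions at the open end into the first stretch. Hence all stretches of $R_a$ are blue. If $a<t$, the rod ends at a blue variable, so the absence of red also spreads from its last stretch to its end.

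Finally, the last end of $R_t$ is open, and the positions after its last stretch are exposed only to red. The absence of blue therefore spreads from that end into the last stretch, which is blue. This is a contradiction. Negative clauses are handled by exchanging the colors and the roles of $H_0$ and $H_{N+1}$.

**The gap.** If the formula is unsatisfiable, every $\alpha$-fair assignment costs at least $B$. If it is satisfiable, then $n=2B+n_0\le3B$ gives
$$n^{1-\xi}\,\mathrm{OPT}\le(3B)^{1-\xi}n_0<B .$$
So the cost of an $(\alpha,n^{1-\xi})$-solution decides satisfiability. ∎
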